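# No Exact Backpropagation on the Boolean Hypercube: The Pass Complexity of Discrete Loss Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware training of binary networks is analyzed through the exact loss changes caused by bit-flips, but it is run on the estimates supplied by one backward pass. Brute force obtains the exact values for $n$ weights in $n+1$ forward passes. We ask whether a better chain rule could close this gap, and we answer the question unconditionally for algorithms that move between layers with the memory of backpropagation. For sign activations, one pass suffices with two hidden layers, and $\tilde\Theta(\sqrt n)$ passes are needed from three on. For ReLU activations and five or more hidden layers, brute force is optimal up to logarithmic factors. With six, this holds even for guessing 51% of the signs on a fixed set of $\tilde\Omega(n)$ weights. At sufficient constant depth, the derivatives of order $p$, including the interaction Hessian, cost $\tilde\Theta(n^{p/2})$ passes for sign networks and $\tilde\Theta(n^p)$ for ReLU networks. The main tool is a direct product bound for sums of permuted matrix products. Without a memory limit, we give reductions from triangle and 4-clique detection.

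## 1 Introduction

Training with continuous weights is affordable because a whole gradient costs a constant number of function evaluations [1]. Binary networks [2] have weights in $\{-1,+1\}^n$, where the counterpart of a partial derivative is the change in loss caused by one flip. Straight-through estimators and the Boolean chain rule of BOLD [3] produce a signal for all flips in one backward pass.

Tran [4] builds Hamming-SAM on these loss changes, called Boolean Variations, and on their second-order version, the interaction Hessian. The guarantees in [4] concern the exact quantities. The implementation uses first-order estimates, because direct evaluation takes $n+1$ forward passes. This leaves open whether exact values are inherently expensive, or whether the right chain rule has yet to be found.

**Contributions.** We determine the cost of exact discrete derivatives in a model that contains every layer-by-layer propagation rule of bounded memory (Table 1). We give ① algorithms that improve on brute force for sign networks and shallow ReLU networks (§3); ② an $\tilde\Omega(\sqrt n)$ lower bound for the one-bit sharpness alone (Theorem 4.1); ③ an $\tilde\Omega(n)$ lower bound for the Boolean Variations of ReLU networks, which is our main result (Theorem 4.2); ④ tight bounds at every order (Theorem 4.3); and ⑤ running-time reductions that need no memory limit (§5).

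**Table 1.** Worst-case number of passes with the memory of backpropagation, up to logarithmic factors. $L$ is the number of hidden layers.

| Quantity | Sign | ReLU |
|---|---|---|
| First-order estimate | $1$ | $1$ |
| Boolean Variations, $L=1$ | $1$ | $1$ |
| Boolean Variations, $L=2$ | $1$ | $\sqrt n$ |
| Boolean Variations, $L=3$ | $\sqrt n$ | $\sqrt n$ |
| Boolean Variations, $L=4$ | $\sqrt n$ | between $\sqrt n$ and $n$ |
| Boolean Variations, $L\ge5$ | $\sqrt n$ | $n$ |
| Interaction Hessian, large $L$ | $n$ | $n^2$ |
| Order $p$, large $L$ | $n^{p/2}$ | $n^p$ |

## 2 Related Work

**Discrete chain rules.** The rule of Wilson and Zanasi [5] is exact on trees and can fail when paths reconverge, as discussed in [6]. For stochastic binary units, one can evaluate each unit's flip separately [7] or combine exact differences with linearization [8]. Our upper bounds use the same elementary observations. Our lower bounds apply to all rules at once.

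**Hardness of differentiation.** Harel and Krishnamurthy [9] related the simulation of all single faults in a circuit to matrix multiplication. Martens, Sutskever and Swersky [10] gave similar evidence for the diagonal of the continuous Hessian. Section 5 follows this line. Doron-Arad and Mossel [11] study the bit complexity of ordinary gradients under polynomial activations. These hardness results are conditional. We know of no earlier unconditional bound on the passes needed for flip derivatives.

**Communication–space tradeoffs.** Cutting a computation into segments that each produce few correct outputs is the method of Borodin and Cook [12]. Beame, Tompa and Yan [13] used it to prove quadratic communication–space tradeoffs, and [14] combined it with direct product theorems. Our setting has an additional obstacle. Any single output can be computed with $\tilde O(\sqrt n)$ bits of communication, which already fits in memory. We overcome it with bilinear forms whose sums have high rank, an idea from two-source extraction [15], and we construct such forms inside a network of width about $\sqrt n$. The extension to higher orders composes small expanders, as in high-independence hashing [16].

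## 3 The Pass Model: Formulation and Algorithms

### 3.1 Networks and Discrete Derivatives

A network of width $m$ with $L$ hidden layers computes
$$h^0=x,\qquad h^l=\phi(W^lh^{l-1}+b^l)\quad(1\le l\le L),\qquad y=W^{L+1}h^L+b^{L+1}.$$
Here $W^l\in\{\pm1\}^{m\times m}$ for $l\le L$, and $W^{L+1}\in\{\pm1\}^{1\times m}$. The vector $w$ collects the $n=Lm^2+m$ weights. Inputs and biases are integers of $O(\log m)$ bits. The activation $\phi$ is ReLU, or sign with $\operatorname{sign}(0)=-1$.

We use one training example. The loss is $\hat{\mathcal L}(w)=\ell(y)$ for a fixed strictly increasing $\ell$, such as the logistic loss with label $-1$. For a set $T$ of $p$ weights, the derivative of order $p$ is
$$\Delta_T(w)=\sum_{U\subseteq T}(-1)^{p-|U|}\hat{\mathcal L}(w\oplus\mathbf 1_U),$$
where $w\oplus\mathbf 1_U$ is $w$ with the bits in $U$ flipped. Orders one and two give the Boolean Variation $\mathrm{BV}_i$ and the interaction Hessian $H_{ij}$ of [4]. The one-bit sharpness is $B_1(w)=\max(0,\max_i\mathrm{BV}_i)$.

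Throughout, $L$ and $p$ are constants, $m$ is large, and a tilde hides powers of $\log n$.

### 3.2 Layerwise Algorithms

**Definition 3.1 (Layerwise Algorithm).** A *pass* visits layers $1,\dots,L+1$ and then $L+1,\dots,1$. During a visit, the algorithm sees that layer's weights and biases, the input $x$, the visit number, a shared random string, and its $M$-bit memory. It may perform any computation, overwrite the memory, and print labeled values on a write-only output. Each label is printed at most once. Only the memory is carried to the next visit.

Backpropagation and the straight-through estimator use one pass and $M=O(m\log m)$. Definition 3.1 also allows arbitrary nonlinear messages, unlimited work within a visit, and printing in any order from any layer.

### 3.3 When Brute Force Can Be Avoided

**Proposition 3.2 (Exact Algorithms).** With memory $O(m\log m)$:

1. All Boolean Variations take one pass for sign networks with $L\le2$ and for ReLU networks with $L=1$.
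2. All Boolean Variations take $O(\sqrt n)$ passes for ReLU networks with $L\le3$.
3. All derivatives of order $p$ take $O(n^{p/2})$ passes for sign networks and $O(n^p)$ passes for ReLU networks.

The proof is in Appendix A. Flipping an incoming weight can change a sign neuron in only one way, but it can change a ReLU neuron in $m$ ways. The next section shows that at sufficient depth this is essentially the only saving.

## 4 Theoretical Analysis

### 4.1 The Cost of the One-Bit Sharpness

**Theorem 4.1 (Sharpness Lower Bound).** Consider sign networks with $L\ge3$ or ReLU networks with $L\ge2$. A $P$-pass algorithm with memory $M$ that computes $B_1(w)$ with probability at least $2/3$ satisfies $PM=\Omega(n)$. The same holds for printing all Boolean Variations.

The proof, in Appendix C, is a reduction from set disjointness. Since $\hat{\mathcal L}(w)+B_1(w)$ is the Hamming-SAM objective at radius one, the bound applies to evaluating that objective.

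### 4.2 Brute Force Is Optimal for ReLU Networks

A single communication bound cannot go beyond $PM=\Omega(n)$, because $O(n)$ bits describe the entire network. Our main result squares this tradeoff.

**Theorem 4.2 (Boolean Variation Lower Bound).** Let $M\ge m$.

1. For ReLU networks with $L\ge5$, printing all Boolean Variations correctly with probability at least $2/3$ requires
$$P=\Omega\!\left(\frac{n^2}{M^2\log^8n}\right).$$
2. For $L\ge6$, there are a distribution over ReLU networks and a fixed set of $\Omega(n/\log^4n)$ weights whose Boolean Variations are always nonzero. The expected fraction of their signs that any $P$-pass algorithm guesses correctly is at most
$$\frac12+O\!\left(\log^4 n\left(\sqrt{\frac Mn}+\frac{M\sqrt P}{n}\right)\right).$$

For $M=\tilde O(\sqrt n)$, both exact evaluation and 51% sign accuracy therefore require $\tilde\Omega(n)$ passes.

In the hard network, a flip selects one entry from each of $O(\log n)$ matrix products, whose factors sit in two different layers. The output is the parity of the selected entries. A single product could be evaluated in blocks that share rows and columns. We permute the products so that no large set of flips has this structure in all of them. The full proof is in Appendices D and E.

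**Remark (Consequences for Hamming-SAM).** Theorem 4.1 concerns the largest variation, which the ascent step of [4] seeks. Theorem 4.2 concerns the signs, which its practical descent step uses. In the worst case, no backend with few passes and the memory of backpropagation supplies either.

### 4.3 The Interaction Hessian and Higher Orders

**Theorem 4.3 (All Orders).** For every $p$ there is an $L_0=O(p)$ such that the following holds for $L\ge L_0$ and $M=\tilde O(m)$. Printing all derivatives of order $p$ correctly with probability at least $2/3$ requires $\tilde\Omega(n^{p/2})$ passes for sign networks and $\tilde\Omega(n^p)$ passes for ReLU networks.

Both bounds match Proposition 3.2. The proof is in Appendix F. When there are more flip sets than weights, the permutations no longer fit in the network, and we generate substitutes from small tables.

## 5 Extension to Running Time

The same separation between activations appears with unrestricted memory. Take $\ell(y)=y$. Let $\omega$ be the exponent of square matrix multiplication, and let $\omega'$ be the exponent of multiplying an $m\times m$ matrix by an $m\times m^2$ matrix.

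**Theorem 5.1 (Running Time).** All Boolean Variations can be computed in time $m^{\omega+o(1)}$ for sign networks and $m^{\omega'+o(1)}$ for ReLU networks. Conversely, given a graph on $q$ vertices, one can build in time $O(q^2)$:

1. a sign network with $L=3$ and $m=O(q)$ whose $B_1$ determines whether the graph has a triangle;
2. a ReLU network with $L=4$ and $m=O(q)$ whose $B_1$ determines whether it has a 4-clique.

The proof is in Appendix G. The exponents $\omega$ and $\omega'$ are those of the standard algorithms for these graph problems [17, 18]. Under the conjecture that combinatorial algorithms need time $q^{3-o(1)}$ and $q^{4-o(1)}$ for them, such algorithms need the time of $n^{1/2-o(1)}$ and $n^{1-o(1)}$ forward passes to compute $B_1$.

## 6 Conclusion

An exact one-pass Boolean chain rule exists for two hidden sign layers or one hidden ReLU layer, and for no greater depth. For deep networks of constant depth, exact variations cost about one pass per neuron under sign activations and one pass per weight under ReLU. Guarantees for cheap Boolean training must therefore analyze the estimated signal itself or use additional structure of the network.

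# Appendix

## A Proof of Proposition 3.2

All pre-activations have $O(\log m)$ bits. One forward sweep can store all of them, together with the output layer.

*Part 1.* The stored data determine the effect of changing any one neuron of the last hidden layer. The variations of that layer and of the output layer can thus be printed on the backward sweep. This settles $L=1$.

For sign networks with $L=2$, the backward visit to layer 2 also computes and stores, for every $i$, the output obtained by negating $h^1_i$. A flip of $W^1_{ij}$ either negates $h_i^1$ or has no effect. The visit to layer 1 checks which case holds and prints the variation.

*Part 2.* For each neuron, store its incoming row and its outgoing column. These determine the activations of its own layer and the next one after any single flip in that row. When $L\le3$, at most one further hidden layer remains, and a visit to it yields all $m$ variations of the row. This takes $O(1)$ passes per neuron.

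*Part 3.* Brute force gives $O(n^p)$. For sign networks, enumerate the $O(m^p)$ sets $J$ of at most $p$ neurons, counting the output as a neuron. Store their rows and biases. For each way of clamping the hidden neurons of $J$ to $\pm1$, run a forward sweep and store all activations and the output.

Now flip any weights in the stored rows. The values of the neurons in $J$ can be found in order of depth, since the inputs of each are determined by the values of the earlier ones and have been stored. This gives the loss. Print every $\Delta_T$ whose weights feed exactly the neurons of $J$. ∎

## B Building Networks from Templates

A *template* is a layered network with at most $m$ inputs and at most $m/16$ units per layer. Its inputs and biases are integers of $O(\log m)$ bits. Its weights are $\pm1$ in layers 1 and 2, and lie in $\{-2,\dots,2\}$ in later layers, including the linear output.

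A *sign template* has only step units $\mathbf 1[z\ge1]$. A *ReLU template* has ReLU units in layer 1 and either kind afterwards. Copying layers can be inserted before the output, so it suffices to prove each lower bound at its smallest depth.

**Lemma B.1 (Realization).** A template with $L\ge2$ is realized by a network of width $m$, of the same depth and activation type, that contains the template's first layer. Each layer depends only on the corresponding template layer and the layout of the units. After any flips in the template's first layer, the network outputs $\kappa$ times the template's output, for a constant $\kappa>0$. Moreover:

1. For sign templates with $L\ge3$, we have $\kappa=8$, and any other single flip changes the output by at most 2.
2. For ReLU templates whose hidden units all vanish at $w$, any other single flip leaves the output unchanged.

*Proof.* In the ReLU case, first replace each step unit by two ReLU units, using $\mathbf 1[z\ge1]=[z]_+-[z-1]_+$ for integers $z$. In both cases, make eight copies of each unit in layers $2,\dots,L$. Replace each outgoing weight $c$ of such a unit by eight signs that sum to $4c$. Pad with zero inputs and with neurons whose biases $-m^{O(1)}$ keep them constant.

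For ReLU, multiply the biases of layer $l\ge2$ by $4^{l-2}$. Homogeneity gives $\kappa=4^{L-1}$. In case 2, every weight after the first layer multiplies zero, and the padded first-layer weights have no effect.

For sign, a step value $t$ is represented by $2t-1$. Choose the biases so that a template pre-activation $z$ becomes $2z$ in layer 2, $8z-4$ in later hidden layers, and $8z$ at the output. A flip in layer 2 changes at most one copy, which moves each pre-activation of layer 3 by 2. A flip in a later layer moves one pre-activation by 2. Since $|8z-4|\ge4$, no hidden neuron after layer 2 changes. ∎

For a $0/1$ array $F$, write $\tilde F=2F-1$. We use two first layers, each with $q$ units.

**Sign probes.** Take one input $x_1=1$ and units $t_i=\mathbf 1[W_{i1}x_1\ge1]$ with $W_{i1}=-1$. Then $t=0$, and flipping $W_{i1}$ makes $t$ the unit vector $\mathbf e_i$. For $F\in\{0,1\}^q$, the second-layer unit $\mathbf 1[\langle\tilde F,t\rangle\ge1]$ is 0 before this flip and $F_i$ after it.

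**ReLU probes.** Take $x_j=j$ for $j\in[q]$, all weights $-1$, and biases that make the pre-activations zero. Flipping $W_{ij}$ gives $h=2j\,\mathbf e_i$. For integers $u$ and $c$,
$$\mathbf 1[u=c]=[u-c+1]_+-2[u-c]_++[u-c-1]_+ .$$
So for any table $F\in\{0,1\}^{q\times q}$, the quantity
$$\sum_{j'\in[q]}\mathbf 1\Big[\sum_{i'}\tilde F_{i'j'}h_{i'}=2j'\Big]\tag{1}$$
is a combination of $3q$ second-layer ReLU units with coefficients $1,-2,1$. It equals $F_{ij}$ after the flip. All these units vanish before the flip.

## C Proof of Theorem 4.1

Alice and Bob hold $A,B\in\{0,1\}^{q\times q}$, where $q=\Theta(m)$. Deciding whether some $A_{ij}B_{ij}=1$, with success probability $2/3$, requires $\Omega(q^2)$ bits of communication, even with shared randomness [19].

*ReLU.* Use the ReLU probes, but with first-layer weights $-\tilde A_{ij}$ and biases that again make the pre-activations zero. Flipping $W_{ij}$ gives $h=2jA_{ij}\mathbf e_i$. Let the output be (1) with $F=B$. It is 0 before the flip and $A_{ij}B_{ij}$ after it. By Lemma B.1, $B_1>0$ exactly when $A$ and $B$ intersect.

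*Sign.* Use the sign probes. After flip $i$, let layer 2 hold $a_j=A_{ij}$ and $c_{i'}=\mathbf 1[i'=i]$. Let layer 3 hold
$$\mathbf 1\Big[a_j+\sum_{i'}B_{i'j}c_{i'}\ge2\Big]=A_{ij}B_{ij}\qquad(j\in[q]),$$
and output their sum. By Lemma B.1, $B_1\ge\ell(8)-\ell(0)$ if $A$ and $B$ intersect, and $B_1\le\ell(2)-\ell(0)$ otherwise.

In both cases one layer depends on $A$, one depends on $B$, and the rest are fixed. The players simulate the algorithm by exchanging its memory after each visit. Each then reports whether it printed a value above the relevant threshold. This takes $O(PM)$ bits. ∎

## D A Direct Product Bound for Permuted Matrix Products

Let $\Omega$ be a set of $Q$ *probes*, and let $\pi_c=(u_c,v_c):\Omega\to[q]^2$ for $c\in[d]$. For $E\subseteq\Omega$, let $R_c(E)$ be the $q\times q$ matrix over $\mathbb F_2$ whose $(i,j)$ entry is the parity of $|E\cap\pi_c^{-1}(i,j)|$.

**Definition D.1.** The maps $\pi_c$ form an *$(s,r)$-scrambler* if every $E$ with $s\le|E|\le r$ has $\operatorname{rank}R_c(E)\ge q/2$ for some $c$.

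**Lemma D.2 (Existence).** For $q\ge2$, there are $d=\lceil32\ln q\rceil$ permutations of $[q]^2$ that form a $(16q,\,q^2/2)$-scrambler.

*Proof.* Choose the permutations independently and uniformly. Fix $E$ of size $z\in[16q,q^2/2]$, and put $\mu=z/q^2$. The matrix $R_c(E)$ is distributed as a matrix of independent Bernoulli$(\mu)$ entries conditioned on having $z$ ones. The conditioning event has probability at least $1/(q^2+1)$, since $z$ is a mode of the binomial distribution.

Consider the unconditioned matrix. In a subspace of dimension at most $q/2$, some set of at most $q/2$ coordinates determines the rest. Since $\mu\le1/2$, a row lies in a given such subspace with probability at most $(1-\mu)^{q/2}$. This is Odlyzko's argument [20].

If the rank is below $q/2$, some set of fewer than $q/2$ rows spans all the others. A union bound over that set gives probability at most $2^q(1-\mu)^{q^2/4}\le2^qe^{-z/4}$. After conditioning, the probability is at most
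$$(q^2+1)2^qe^{-z/4}\le e^{2q-z/4}\le e^{-z/8}.$$
All $d$ permutations therefore fail on $E$ with probability at most $q^{-4z}$. There are at most $q^{2z}$ sets of size $z$, and $\sum_{z\ge1}q^{-2z}<1$. ∎

Draw vectors $A_{c,i},B_{c,j}\in\{0,1\}^q$ independently and uniformly, for $c\in[d]$ and $i,j\in[q]$. Define
$$N_e=\sum_c\langle A_{c,u_c(e)},B_{c,v_c(e)}\rangle,\qquad\chi_e=(-1)^{N_e},\qquad\chi_E=\prod_{e\in E}\chi_e .$$
A *rectangle* is the intersection of an event that depends only on $A$ with an event that depends only on $B$.

**Lemma D.3 (Discrepancy).** For an $(s,r)$-scrambler, a set $E$ with $s\le|E|\le r$, and any rectangle $\mathcal R$, we have $|\mathbb E[\chi_E\mathbf 1_{\mathcal R}]|\le2^{-q^2/4}$.

*Proof.* We have $\chi_E=(-1)^{\beta(A,B)}$, where the bilinear form $\beta$ has matrix $\bigoplus_cR_c(E)\otimes I_q$. Its rank is at least $q^2/2$. Let $B'$ be an independent copy of $B$. By Cauchy–Schwarz,
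$$|\mathbb E[\chi_E\mathbf 1_{\mathcal R}]|^2\le\mathbb E_{B,B'}\big|\mathbb E_A(-1)^{\beta(A,B+B')}\big|=2^{-\operatorname{rank}\beta}.\qquad∎$$

**Proposition D.4 (Few Passes Give Little Correlation).** Take an $(s,r)$-scrambler with positive integers $s,r$ such that
$$Q\ge2,\qquad r\le\min\Big\{Q,\frac{q^2}{8(\log_2Q+4)}\Big\},\qquad M\ge\max\{q,\ s\log_2Q\}.$$
Suppose one layer of a network depends only on $A$, another depends only on $B$, and everything else is fixed. Let a $P$-pass algorithm with memory $M$ print guesses $\sigma_e\in\{\pm1\}$, and set $\sigma_e=0$ if it prints none for $e$. Then
$$\mathbb E\Big[\frac1Q\sum_{e\in\Omega}\sigma_e\chi_e\Big]=O\!\left(\sqrt{\frac Mr}+\frac Mq\sqrt{\frac PQ}\right).$$

*Proof.* Fix the random string. We may assume $M\le q^2/16$ and $P\le Q$, since otherwise the bound is trivial. Let $V=(2L+2)P$ be the number of visits, and put
$$t=\lfloor q^2/(16M)\rfloor\ge q^2/(32M).$$

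*Segments.* A *start* $\zeta$ consists of a visit number, a memory content at the beginning of that visit, and a number in $\{0,\dots,Q\}$ of that visit's prints to skip. There are at most $V2^M(Q+1)$ starts.

The *segment* from $\zeta$ runs the algorithm until it has completed $t$ visits, printed guesses for $r$ distinct probes, or halted. This is defined for every $(A,B)$, whether or not the real run reaches $\zeta$. Let $E_\zeta$ be the set of probes guessed in the segment, keeping the first guess for each, and let $Z_\zeta=\sum_{e\in E_\zeta}\sigma_e\chi_e$.

The real run splits into at most $D=1+V/t+Q/r$ consecutive segments, and their sets $E_\zeta$ are disjoint.

*One segment.* Fix $\zeta$. Two players holding $A$ and $B$ can simulate its segment. At each visit, the active player sends the new guesses, a stop bit, and the memory. A guess takes at most $\log_2Q+3$ bits, including a continuation bit. The total is at most
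$$t(M+1)+r(\log_2Q+3)\le q^2/4-r .$$
The transcripts therefore partition the inputs into at most $2^{q^2/4-r}$ rectangles. On each of them, $E_\zeta$ and the guesses are constant.

Fix $\lambda>0$ and put $\tau=\tanh\lambda$. For $\xi=\pm1$, we have $e^{\lambda\xi}=(1+\tau\xi)\cosh\lambda\le(1+\tau\xi)e^{\lambda^2/2}$. Hence
$$e^{\lambda Z_\zeta-\lambda^2|E_\zeta|/2}\le\prod_{e\in E_\zeta}(1+\tau\sigma_e\chi_e)=\sum_{F\subseteq E_\zeta}\tau^{|F|}\Big(\prod_{e\in F}\sigma_e\Big)\chi_F .$$
The terms with $|F|<s$ contribute at most $Q^s$ pointwise. By Lemma D.3, the other terms contribute at most $2^r2^{-q^2/4}$ to the expectation on each rectangle. Summing over the rectangles gives
$$\mathbb E\,e^{\lambda Z_\zeta-\lambda^2|E_\zeta|/2}\le Q^s+1.\tag{2}$$

*All segments.* Let $G=\max\{0,\max_\zeta(\lambda Z_\zeta-\lambda^2|E_\zeta|/2)\}$. Jensen's inequality and (2) give
$$\mathbb EG\le\ln\big(1+V2^M(Q+1)(Q^s+1)\big)\le CM,$$
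where $C$ does not depend on $\lambda$. Summing over the segments of the real run,
$$\sum_e\sigma_e\chi_e\le\frac{\lambda Q}2+\frac{DG}\lambda .$$
Choose $\lambda=\sqrt{2CDM/Q}$. The expected average correlation is then at most $\sqrt{2CDM/Q}$. Since $r\le Q$,
$$\frac{DM}Q=O\Big(\frac Mr+\frac{M^2P}{q^2Q}\Big).\qquad∎$$

## E Proof of Theorem 4.2

Let $q$ be a power of 4, and take the scrambler of Lemma D.2. Identify the probe $e=(i,j)$ with the first-layer weight $W_{ij}$. We build a ReLU template as follows.

- **Layer 1** consists of the ReLU probes.
- **Layer 2** applies (1), on separate units, to each bit of the binary expansions of $u_c(e)$ and $v_c(e)$. It also applies (1) to the all-ones table. This gives a *flag* that is 1 after a probe flip and 0 at $w$. Later layers copy the flag.
- **Layer 3** holds the indicators $U_{c,i}=\mathbf 1[\text{flag}=1,\ u_c(e)=i]$ and $V_{c,j}=\mathbf 1[\text{flag}=1,\ v_c(e)=j]$. Each is a conjunction of bits and negated bits, so it is one step unit with weights in $\{-2,\dots,2\}$.
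- **Layer 4** copies the $V_{c,j}$ and holds $a_{c,k}=\mathbf 1[\sum_iA_{c,i}(k)U_{c,i}\ge1]$ for $k\in[q]$.
- **Layer 5** holds $\mathbf 1[a_{c,k}+\sum_jB_{c,j}(k)V_{c,j}\ge2]$ for all $c,k$. The sum $N$ of these units is $N_e$ when the flag is 1, and 0 otherwise.
- **Layer 6** holds $\mathbf 1[N\ge z]$ for $z\in[dq]$.

The output is
$$\text{flag}+2\sum_{z=1}^{dq}(-1)^z\,\mathbf 1[N\ge z].$$
It equals $\chi_e$ after flip $e$, and 0 at $w$. For $L=5$, omit layer 6 and output $N$.

The width is $O(q\log^2q)$, so Lemma B.1 applies with $q=\Theta(m/\log^2m)$. Only layer 4 depends on $A$, and only layer 5 depends on $B$. Apply Proposition D.4 with
$$Q=q^2,\qquad s=16q,\qquad r=\Big\lfloor \frac{q^2}{8(\log_2Q+4)}\Big\rfloor.$$
Its memory condition follows from $M\ge m$ for large $m$. Any guesses for the $\chi_e$ therefore have expected average correlation
$$O\!\left(\frac{\sqrt{M\log q}}q+\frac{M\sqrt P}{q^2}\right).\tag{3}$$

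*Part 2.* For $L=6$, we have $\mathrm{BV}_e=\ell(\kappa\chi_e)-\ell(0)$, which is nonzero and has sign $\chi_e$. The fraction of correct signs is at most $1/2$ plus half the average correlation. Substituting $q^2=\Theta(n/\log^4n)$ in (3) proves the claim.

*Part 1.* For $L=5$, the value $\mathrm{BV}_e=\ell(\kappa N_e)-\ell(0)$ determines $\chi_e$. An algorithm that is entirely correct with probability $2/3$ thus achieves expected correlation at least $1/3$.

If $M\le\delta q^2/\log q$ for a small enough constant $\delta$, the first term of (3) contributes at most $1/6$. The second then forces $P=\Omega(q^4/M^2)$. For larger $M$, Theorem 4.1 gives $P=\Omega(n/M)$, and this is again $\Omega(q^4/M^2)$ because $nM=\Omega(q^4)$. ∎

## F Proof of Theorem 4.3

Theorems 4.1 and 4.2 cover $p=1$, so let $p\ge2$. Let $q$ be a power of 4, and let $\Sigma$ be an alphabet of size $\sqrt q$. Identify $[q]$ with $\Sigma^2$, and put $d=\lceil32\ln q\rceil$.

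**Lemma F.1 (Scramblers from Small Tables).** For every $K\ge4$, there is a $(2^Kq,\ q^{3/2}/256)$-scrambler on $\Sigma^K$ with $d^{K-3}$ maps. Each map is computed by $K-3$ successive lookups in tables indexed by $\Sigma^4$.

*Proof.* Choose $d$ random maps $g_b:\Sigma^4\to\Sigma^3$. Fix $X\subseteq\Sigma^4$ of size $z\le q^{3/2}/256$, and reveal the $dz$ values $g_b(\xi)$, $\xi\in X$, one at a time. Each repeats an earlier value of the same map with conditional probability at most $2^{-8}$. The probability of at least $dz/4$ repeats is at most $2^{dz}2^{-2dz}\le q^{-4z}$. By a union bound, we can fix the maps so that every such $X$ satisfies
$$\sum_b|g_b(X)|\ge\tfrac34d|X|.$$
At least $2|g_b(X)|-|X|$ points have exactly one preimage in $X$. On average over $b$, this is at least $|X|/2$.

Extend $g_b$ to longer strings by applying it to the first four symbols. For a set $E$ of strings of equal length, let $g_b^*E$ be the set of points with an odd number of preimages in $E$. Suppose $|E|\le q^{3/2}/256$. Splitting $E$ by the untouched suffix and averaging over $b$ shows that some $b$ satisfies
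$$|E|/2\le|g_b^*E|\le|E|.$$

Take all compositions of $K-4$ such maps followed by a permutation from Lemma D.2. If $2^Kq\le|E|\le q^{3/2}/256$, some choice of the first $K-4$ maps takes $E$, in this odd-preimage sense, to a set $E'\subseteq\Sigma^4$ with $16q\le|E'|\le q^2/2$. Since entries are parities, the matrix of $E$ under the full composition is the matrix of $E'$ under the final permutation. For some permutation, it has rank at least $q/2$. ∎

**Reading a set of flips.** Use $p$ groups of $q$ probe units. A probe $T$ flips one weight in each group. The probes are indexed by $\Sigma^K$, with $K=2p$ for sign and $K=4p$ for ReLU. We first produce step units holding the bits of $T$, together with a flag that is 1 after all of $T$ is flipped and 0 after any proper subset is flipped.

For sign, the flag is $\mathbf 1[\sum_ut_u\ge p]$. When it is 1, the second-layer unit
$$\mathbf 1\Big[t_u-\sum_{u'\ne u}t_{u'}\ge2-p\Big]$$
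equals $t_u$. Each bit of $T$ is then a disjunction of such units, computed in layer 3.

For ReLU, $\sum_uh_u\le2pq$. For each $u$, let layer 2 hold the two nonnegative quantities
$$h_u-\sum_{u'\ne u}h_{u'}+2pq\qquad\text{and}\qquad\sum_{u'}h_{u'} .$$
Their sum is $2h_u+2pq$. Layer 3 can therefore apply (1) to each group separately, with $2h$ and $4j'$ in place of $h$ and $2j'$. This gives the bits of each group's flip and a flag for each group. Layer 4 stores the bits and the conjunction of these flags as step units.

**Evaluating the scrambler.** A table lookup takes three layers of $O(q\log q)$ step units. The first converts the bits of an index $(i,j)\in[q]^2$ to indicator vectors $I$ and $J$. For each output bit, with table $F$, the second holds
$$\mathbf 1\Big[\sum_{i'}F_{i'j'}I_{i'}+J_{j'}\ge2\Big]\qquad(j'\in[q]).$$
The third takes their disjunction, which is $F_{ij}$. All other bits are copied along.

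Evaluate all maps of Lemma F.1 in parallel, and append layers 3 to 6 and the output of Appendix E. The template has depth $O(p)$ and width $q\log^{O(p)}q$. We choose $q=m/\log^{O(p)}m$, small enough that $2^Kq\log_2Q\le m$, where $Q=q^{K/2}$.

**The bound.** The template outputs $\chi_T$ after all of $T$ is flipped, and 0 after any proper subset. Hence $\Delta_T=\ell(\kappa\chi_T)-\ell(0)$, and a correct algorithm has expected correlation at least $1/3$.

We may assume $M\ge m$. Apply Proposition D.4 with $s=2^Kq$ and $r=q^{3/2}/256$. Since $M/q$ is polylogarithmic, the term $\sqrt{M/r}$ tends to zero, and the other term forces $P=\tilde\Omega(Q)$. Finally, $Q=q^p$ for sign and $Q=q^{2p}$ for ReLU. ∎

## G Proof of Theorem 5.1

For each layer, list the activation vectors that a single flip in that layer can produce. There are $O(m)$ of them for sign and $O(m^2)$ for ReLU. Propagating them as the columns of a matrix takes a constant number of products of the stated shapes, with entries of $O(\log m)$ bits. This proves the upper bounds.

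For the reductions, let $G$ be the adjacency matrix. Suppose a layer holds the indicator $a$ of a vertex set. One more hidden layer and the output compute
$$\sum_v\Big(\mathbf 1[a_v\ge1]-\mathbf 1\Big[a_v-\sum_{v'}G_{vv'}a_{v'}\ge1\Big]\Big).$$
This is a nonnegative integer, and it is positive exactly when the set contains an edge.

For triangles, use the sign probes, and let layer 2 hold $a_v=G_{iv}$ after flip $i$.

For 4-cliques, use the ReLU probes and consider flip $(i,j)$. Layer 2 provides three quantities with $O(q)$ units in total:

- $G_{iv}$, as the step unit $\mathbf 1[\sum_{i'}\tilde G_{i'v}h_{i'}\ge1]$;
- $G_{jv}$, as $\sum_{j'}G_{j'v}\mathbf 1[\sum_{i'}h_{i'}=2j']$;
- $G_{ij}$, through (1).

Layer 3 holds their conjunction $a_v=G_{ij}G_{iv}G_{jv}$.

In both templates all hidden units vanish at $w$, and some probe gives a positive output exactly when the clique exists. Lemma B.1 lets us read this from $B_1$, as in Appendix C. ∎

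## H Limitations and Future Work

**Worst-case networks.** The lower bounds use constructed weights. They do not show that first-order estimates are inaccurate on trained networks.

**Remaining gaps.** The pass complexity of ReLU networks with exactly four hidden layers is open. For deep ReLU networks with memory $\sqrt n\ll M\ll n$, our lower bound is $\tilde\Omega(n^2/M^2)$, while running several flips per pass gives $\tilde O(n^{3/2}/M)$. Once the memory can hold the whole network, only the reductions of §5 apply.
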